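# Bootstrap Tests under Weakly Dependent, Asymptotically Normal Survey Designs: One PSU per Stratum Is the Only Obstruction to Stable Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap weights are known to calibrate likelihood-ratio and quasi-score tests under several particular survey designs. We determine when calibration is possible within a general class of designs: those with comparable inclusion probabilities, summable covariances, no heavy clustering of the sampling units, and asymptotically normal Horvitz–Thompson estimators. Call a procedure stably consistent if it is consistent for all bounded populations and stays so when a vanishing fraction of the sample is withheld. A stably consistent variance estimator or bootstrap exists if and only if the design does not behave, on a positive fraction of the population, like a design with one primary sampling unit per stratum. No lower bound on joint inclusion probabilities, fourth-order condition, entropy condition or restriction on the sampling fraction is needed. When the criterion holds and the population is an independent sample from a super-population, one set of nonnegative, data-dependent bootstrap weights calibrates the tests in every regular concave model with nondegenerate design variance. For fixed-size strongly Rayleigh designs with comparable inclusion probabilities, we also obtain an exact criterion without the stability requirement. The results are asymptotic and give no rate.

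*Keywords:* Likelihood-ratio test; Measurable design; Quasi-score test; Strongly Rayleigh design; Variance estimation.

## 1. INTRODUCTION

A test computed from survey data needs a reference distribution that reflects the sampling design. When the weighted estimators are asymptotically normal, the weighted likelihood-ratio statistic converges to a linear combination of chi-squared variables whose coefficients depend on the design variance (Rao and Scott 1984; Lumley and Scott 2014). Kim, Rao and Wang (2019) showed that bootstrap weights can reproduce this limit. Their general theory assumes a central limit theorem, a consistent variance estimator, and bootstrap weights that match the estimator and are themselves asymptotically normal. They verified these assumptions for three designs and left general designs open.

Asymptotic normality cannot be enough. If one primary sampling unit (PSU) is drawn from each of many strata, the central limit theorem holds, but the data do not identify the variance. The classical way to exclude such designs is measurability, which requires every joint inclusion probability $\pi_{ij}$ to be positive. Measurability governs unbiased variance estimation (Särndal, Swensson and Wretman 1992). For consistency it is neither necessary nor sufficient.

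Earlier consistency results give sufficient conditions. Breidt and Opsomer (2000) bounded the $\pi_{ij}$ away from zero and restricted the fourth-order inclusion probabilities. Hájek (1964), Berger (1998) and Conti et al. (2020) treated designs close to maximum entropy. Closest to the present work, Sinai et al. (2026) proved a central limit theorem for strongly Rayleigh designs, and consistency of the usual variance estimators when the $\pi_{ij}$ are bounded away from zero. For designs with $\pi_{ij}=0$, the available methods include conservative estimators (Aronow and Samii 2013) and model-assisted bootstraps (Greene and Dasgupta 2026).

In this paper, we give a necessary and sufficient condition. We consider designs with comparable inclusion probabilities, weakly dependent selections and a central limit theorem. We require that the calibration not hinge on a vanishing fraction of the sample. Under these restrictions, the one-PSU example is the only way that calibration can fail. Either a positive fraction of the population can be arranged into small pairs of groups, with the two groups of a pair almost never sampled together, or a consistent design-based bootstrap exists.

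The proof has two main parts. First, the central limit theorem for linear statistics already forces a law of large numbers for a class of quadratic statistics, so no fourth-order condition is needed. Second, the contribution of pairs that are never sampled together can be recovered from other pairs, unless the unobservable pairs fill whole blocks.

Section 2 contains the setup, and Section 3 states the criterion. Section 4 constructs bootstrap weights for likelihood-ratio and quasi-score tests. Section 5 sharpens the criterion for strongly Rayleigh designs, and Section 6 concludes. The regularity conditions and all proofs are in the Supplementary Material that follows the references.

## 2. BASIC SETUP

A sample $A$ is a random subset of $U=\{1,\ldots,N\}$, drawn by a known design. Let $I_j$ be the sampling indicator, and let $\pi_j$, $\pi_{ij}$ and $\pi_{ijk}$ be the inclusion probabilities. Write $\pi(G)=\sum_{j\in G}\pi_j$ for the expected number of sampled units in $G$, which we call its mass. The expected sample size $n=\pi(U)$ tends to infinity with $N$. The index $N$ is usually suppressed.

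For a finite population $y=(y_1,\ldots,y_N)$, put $w_j=1/\pi_j$ and $z_j=nw_jy_j/N$. The scaled Horvitz–Thompson error and its design variance are

$$
T(y)=\frac{\sqrt n}{N}\Big(\sum_{j\in A}w_jy_j-\sum_{j\in U}y_j\Big)=\frac1{\sqrt n}\sum_{j\in U}(I_j-\pi_j)z_j,\qquad V(y)=\operatorname{var}T(y).
$$

We use three conditions on the design, stated formally in Section S1.

- Condition C1 says that $\pi_j\asymp n/N$.
- Condition C2 says that the covariances of the indicators are summable, and that pairs and triples are at most a constant factor more likely than under independent selection.
- Condition C3 says that $T(y)$ is asymptotically $N\{0,V(y)\}$ for bounded populations.

Conditions C1–C2 imply, for a constant $D$,

$$
V(y)\le DN^{-1}\sum_{j\in U}y_j^2. \tag{1}
$$

In a multi-stage survey, the elements of $U$ are the PSUs. Suppose that subsampling is independent across PSUs and independent of the first stage. Then $y_j$ can be taken to be the estimate that PSU $j$ would return. This neglects a term of order $N^{-1/2}$ in the mean, which is harmless when $n/N\to0$.

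A variance estimator is a function of a set of observed units and their values. It is **consistent** if $\hat V(A,y_A)-V(y)\to0$ in probability for every sequence of populations with $|y_j|\le1$. It is **stably consistent** if

$$
\hat V(B,y_B)-V(y)\to0
$$

in probability for every such sequence and every random $B\subset A$ with $|A\setminus B|=o_p(n)$. The same terms apply to estimators of the distribution of $T(y)$, with error measured in the Lévy metric. Every bootstrap method is an estimator of this kind.

## 3. BOOTSTRAP CALIBRATION

We first define the obstruction.

**Definition.** A sequence of designs has **hidden strata** if, for some $\eta>0$ and along a subsequence, there are pairwise disjoint sets $G_1,G_1',\ldots,G_H,G_H'\subset U$ with

$$
H\ge\eta n,\qquad \pi(G_h)\ge\eta,\qquad \pi(G_h')\ge\eta,
$$

and

$$
\sum_{h=1}^H\mathrm{pr}(A\text{ meets both }G_h\text{ and }G_h')=o(n).
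$$

Each $G_h\cup G_h'$ then acts as a stratum with two PSUs, of which at most one is observed. These sets need not appear in the description of the design.

**Theorem 1.** *Suppose that the inclusion probabilities are comparable and the selections are weakly dependent (Conditions C1–C2). The following are equivalent.*

*(a) The design has no hidden strata.*

*(b) For every $\varepsilon>0$, there is a quadratic estimator $n^{-1}\sum_{i,j\in A}K_{ij}z_iz_j$ of $V(y)$ whose absolute bias is at most $\varepsilon$, for all large $N$ and all populations with $|y_j|\le1$. Its coefficients are bounded uniformly in $N$ and may depend on $A$ but not on $y$.*

*If the central limit theorem (Condition C3) also holds, these are equivalent to each of the following.*

*(c) There is a stably consistent estimator of $V(y)$.*

*(d) There is a stably consistent estimator of the distribution of $T(y)$.*

The proof is in Section S3. Statements (c) and (d) allow arbitrary procedures, including nonlinear and randomized ones. Statement (b) covers every bootstrap whose rescaling factors $r_j^*$ have bounded variance and do not depend on $y$, by taking $K_{ij}=\operatorname{cov}_*(r_i^*,r_j^*)$. Hidden strata therefore bias all such methods even when the whole sample is available. The estimators constructed under (a) use the design only through $\pi_j$ and $\pi_{ij}$.

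For the examples, define

$$
\mu_N(\delta)=\frac1n\sum_{i\ne j}\pi_i\pi_j\,1(\pi_{ij}\le\delta\pi_i\pi_j).
$$

**Example 1.** (Few rarely sampled pairs)

Suppose that C1–C2 hold and

$$
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\mu_N(\delta)=0. \tag{2}
$$

Then there are no hidden strata. Otherwise, Lemma S1 would give a set of pairs on which $\sum\pi_i\pi_j\ge\eta^3n$ and $\sum\pi_{ij}=o(n)$, contradicting (2). This covers Poisson sampling, and stratified simple random sampling with at least two units per stratum. It also covers every design satisfying C1–C2 for which $\pi_{ij}/(\pi_i\pi_j)$ is bounded below.

**Example 2.** (Measurability is not sufficient)

Split $N=2n$ units into $n$ pairs. With probability $1-p_N$, draw one unit from each pair independently. Otherwise, draw a simple random sample of size $n$. All $\pi_{ij}$ are positive if $p_N>0$, but Lemma S2 shows that no consistent variance estimator exists when $p_N\le1/2$.

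For $p_N\to0$, Conditions C1–C3 hold and there are hidden strata. For $p_N=1/2$, Conditions C1–C2 and (2) hold. Thus C3 cannot be omitted from the second part of Theorem 1.

**Example 3.** (Measurability is not necessary)

Let $O$ be a symmetric, open and dense subset of the circle $\mathbb R/\mathbb Z$ with measure less than $0.01$. Take $n/2$ strata, each a copy of $\mathbb Z_M$, where $M\to\infty$. Choose symmetric sets $O_M\subset\mathbb Z_M\setminus\{0\}$ whose indicators, viewed as step functions on the circle, converge to $1_O$ in $L^1$. Independently in each stratum, select $\{x,x+d\}$, with $x$ and $d$ independent and uniform on $\mathbb Z_M$ and $O_M$.

For large $M$, more than 99% of the within-stratum pairs have $\pi_{ij}=0$. Condition (2) fails, and no unbiased variance estimator exists. Nevertheless, C1–C3 hold and there are no hidden strata; see Section S6. By Theorem 1, the variance has a stably consistent estimator.

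## 4. LIKELIHOOD-RATIO AND QUASI-SCORE TESTS

We now turn Theorem 1 into a set of bootstrap weights that does not depend on the analyst's model. Let the records $y_1,y_2,\ldots\in\mathbb R^d$ be independent draws from a super-population. The design may depend on the realized records, so it may be informative.

By Theorem 1(c), there are an estimator $\hat V$ and numbers $\varepsilon_N\to0$ such that $\mathrm{pr}(|\hat V-V|>\varepsilon_N)\le\varepsilon_N$ for every variable bounded by one. Fix a refining sequence of finite partitions of $\mathbb R^d$ that generates the Borel sets. At stage $N$, use one of these partitions, with $k$ cells. Let its index tend to infinity so slowly that $k^2(\varepsilon_N+n^{-1/4})\to0$.

**Step 1.** For each cell $c$, compute $\hat p_c=N^{-1}\sum_{j\in A}w_j1(y_j\in c)$. Form the matrix $\tilde\Omega$ with $\tilde\Omega_{cc}=\hat V(1_c)$ and

$$
\tilde\Omega_{cc'}=\{\hat V(1_c+1_{c'})-\hat V(1_c-1_{c'})\}/4\qquad(c\ne c').
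$$

**Step 2.** Let $\hat\Omega$ be the matrix closest to $\tilde\Omega$ in Frobenius norm subject to $0\preceq\hat\Omega\preceq D\operatorname{diag}(\hat p_c+n^{-1/4})$.

**Step 3.** Generate $\xi\sim N(0,\hat\Omega)$. For a sampled unit in cell $c$, put $w_j^*=r_j^*w_j$, where

$$
r_j^*=\max\{0,\,1+\xi_c/(\sqrt n\,\hat p_c)\}\quad\text{if }\hat p_c\ge n^{-1/4},
$$

and $r_j^*=1$ otherwise. Repeat this step for each replicate.

Let $l(\theta;y)$ be a log-likelihood or quasi-likelihood with score $S(\theta;y)$, super-population maximizer $\theta_0$ and information matrix $\mathcal I$. Partition $\theta=(\theta_1^{\mathrm T},\theta_2^{\mathrm T})^{\mathrm T}$. Let $\theta_N$ maximize $\sum_{j\in U}l(\theta;y_j)$. Let $\hat\theta$ maximize $l_w(\theta)=N^{-1}\sum_{j\in A}w_jl(\theta;y_j)$, and let $\hat\theta^{(0)}$ maximize it subject to $\theta_2=\theta_2^{(0)}$. The test statistics are

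$$
W=2n\{l_w(\hat\theta)-l_w(\hat\theta^{(0)})\},\qquad
X^2=n\,\nabla l_w^{\mathrm T}(-\nabla^2l_w)^{-1}\nabla l_w\big|_{\hat\theta^{(0)}}.
$$

Following Kim, Rao and Wang (2019), their replicates $W^*$ and $X^{2*}$ use $w_j^*$ in place of $w_j$ and $\hat\theta_2$ in place of $\theta_2^{(0)}$. Each test rejects when its statistic exceeds the conditional $(1-\alpha)$ quantile of its replicate.

Let $\psi(y)$ be the second block of $\mathcal I^{-1}S(\theta_0;y)$, and let $\Sigma_N$ be the design covariance matrix of $T(\psi)$. Put $\mathcal I_{22\cdot1}=\mathcal I_{22}-\mathcal I_{21}\mathcal I_{11}^{-1}\mathcal I_{12}$.

**Theorem 2.** *Let the model be regular and concave (Condition C4). For almost every realization of the records, the following holds for every design that satisfies C1–C3, has no hidden strata, and has $\liminf\operatorname{tr}\Sigma_N>0$.*

*Suppose that $d_N=\sqrt n(\theta_{N,2}-\theta_2^{(0)})$ is bounded, where $\theta_2^{(0)}$ may vary with $N$. With probability tending to one, both bootstrap tests make the same decision as the test that compares $W$ with the $(1-\alpha)$ quantile of*

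$$
Z^{\mathrm T}\mathcal I_{22\cdot1}Z,\qquad Z\sim N(0,\Sigma_N).
$$

*If $d_N\to0$, their rejection probabilities tend to $\alpha$.*

The proof is in Section S4. The tests therefore have the same local power as if the design variance were known. The case $d_N=0$ is a hypothesis about the finite population, at any sampling fraction. If $n/N\to0$, then $\sqrt n(\theta_N-\theta_0)\to0$ in probability. Passing to almost surely convergent subsequences then covers the super-population hypothesis $\theta_{0,2}=\theta_2^{(0)}$.

For categorical data, take $l$ to be the multinomial log-likelihood in its natural parameters. Theorem 2 then covers goodness of fit, independence and other log-linear hypotheses in tables of fixed size with positive cell probabilities.

## 5. STRONGLY RAYLEIGH DESIGNS

A design is strongly Rayleigh if $F(x)=E\prod_{j\in A}x_j$ does not vanish when all the $x_j$ lie in the open upper half-plane (Borcea, Brändén and Liggett 2009). Examples include conditional Poisson, Sampford and Pareto sampling (Brändén and Jonasson 2012), determinantal designs, and stratified versions of these. For this class, we can drop the stability requirement and give explicit weights that do not depend on the study variables.

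For a threshold $\delta>0$, let

$$
Q_{ij}=\frac{\pi_i\pi_j-\pi_{ij}}{\pi_{ij}}\quad\text{if }\pi_{ij}>\delta\pi_i\pi_j,
$$

and let $Q_{ij}=0$ otherwise. Take independent standard normal variables $\gamma_{ij}$ for $i<j$, put $\gamma_{ji}=-\gamma_{ij}$, and set

$$
r_i^*=1+\sum_{j\in A\setminus\{i\}}Q_{ij}^{1/2}\gamma_{ij},\qquad T^*(y)=n^{-1/2}\sum_{i\in A}(r_i^*-1)z_i. \tag{3}
$$

This is the generalized bootstrap of Beaumont and Patak (2012), applied to a truncated Sen–Yates–Grundy estimator. These factors can be negative.

**Theorem 3.** *Consider fixed-size strongly Rayleigh designs with comparable inclusion probabilities (Condition C1). Then C2–C3 hold, and:*

*(i) A stably consistent estimator of the distribution of $T(y)$ exists if and only if (2) holds.*

*(ii) A consistent estimator of that distribution exists if and only if*

$$
\mu_N(M/n)\to0\quad\text{for every fixed }M>0. \tag{4}
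$$

*Under (4), the bootstrap (3) is consistent with $\delta=M_N/n$, for any $M_N\to\infty$ such that $\mu_N(M_N/n)\to0$.*

The proof is in Section S5. Thus the ratios $\pi_{ij}/(\pi_i\pi_j)$ may tend to zero. Consistency is lost exactly when they are of order $1/n$ or smaller on a non-negligible set of pairs.

## 6. CONCLUDING REMARKS

Under C1–C3, the existence of a stable calibration is decided by the first- and second-order inclusion probabilities. If there are no hidden strata, consistent variance estimation and a bootstrap central limit theorem follow and need not be assumed. If there are hidden strata, no stable procedure is consistent for all bounded populations.

The results have limits. They do not cover non-normal limits, covariances that are not summable, or strong clustering among the elements of $U$. Outside the strongly Rayleigh class, we characterize stable consistency only. An unstable estimator may still succeed by using the few hidden strata in which both groups were observed. The general construction uses compactness and slowly varying tuning constants, so it gives no rate, and we have not studied its finite-sample performance. We also leave open when the weights in Section 4 can be chosen without looking at the records.

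# SUPPLEMENTARY MATERIAL

## S1. REGULARITY CONDITIONS

The constants $0<c_1\le c_2$ and $L\ge1$ do not depend on $N$.

**C1.** $c_1\le N\pi_j/n\le c_2$ for all $j$, and $n\to\infty$.

**C2.** For distinct $i,j,k$,

$$
\pi_{ij}\le L\pi_i\pi_j,\qquad \pi_{ijk}\le L\pi_i\pi_j\pi_k,
$$

and $\sum_{j\ne i}|\pi_{ij}-\pi_i\pi_j|\le L\pi_i$ for every $i$.

**C3.** For every uniformly bounded sequence of populations, $Ee^{\mathrm iT(y)}-e^{-V(y)/2}\to0$.

**C4.** The function $l(\theta;y)$ is concave and twice continuously differentiable in $\theta$ on an open convex set, and is integrable. Its expectation is uniquely maximized at $\theta_0$. The score at $\theta_0$ is square integrable, and so is the supremum of $\|\nabla^2l(\theta;y)\|$ over a neighborhood of $\theta_0$. The matrix $\mathcal I=-E\nabla^2l(\theta_0;Y)$ is positive definite.

Under C1, the first two bounds in C2 are automatic when $n/N$ is bounded away from zero. They hold with $L=1$ for negatively associated designs. The third holds with $L=1$ for fixed-size designs with $\pi_{ij}\le\pi_i\pi_j$. Since C3 concerns all bounded sequences, its convergence is uniform over populations with a given bound. The same remark applies to consistency.

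In Sections S2, S3 and S5, we regard $T$ and $V$ as functions of $z$. By C1, we may work with $|z_j|\le1$ after a fixed rescaling. For $i\ne j$, put

$$
\rho_{ij}=\pi_{ij}/(\pi_i\pi_j),\qquad g_{ij}=\rho_{ij}-1,
$$

and set $\rho_{ii}=g_{ii}=0$. For disjoint sets, write $\pi(G,G')=\sum_{i\in G,j\in G'}\pi_i\pi_j\rho_{ij}$. This bounds the probability that $A$ meets both sets.

Matrices act on $L^2(\pi)$ by $(Kz)_i=\sum_jK_{ij}\pi_jz_j$. The corresponding product is $(K*K')_{ij}=\sum_lK_{il}\pi_lK'_{lj}$. Call $K$ **local with constant $C$** if, for all $i$ and $j$,

$$
|K_{ij}|\le C,\qquad \sum_l\pi_l|K_{il}|\le C,\qquad \sum_l\pi_l|K_{lj}|\le C.
$$

By Schur's test, its operator norm is at most $C$. Sums and products of local matrices are local, and constants are always understood to be free of $N$. By C2, $g$ is local with constant $L$. Hence

$$
nV(z)=\sum_j\pi_j(1-\pi_j)z_j^2+\langle z,gz\rangle_\pi\le(1+L)\sum_j\pi_jz_j^2. \tag{S.1}
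$$

This gives (1) with $D=(1+L)/c_1$.

## S2. PRELIMINARY LEMMAS

The first two lemmas give the impossibility results.

**Lemma S1.** *Suppose that C2 holds and there are hidden strata. The sets can be chosen with masses at most $\eta+1$. For this choice, $\sum_h\pi(G_h,G_h')=o(n)$. Also, the number of sampled units belonging to pairs that are met on both sides is $o_p(n)$.*

*Proof.* Remove units from each set until its mass is in $[\eta,\eta+1]$. Let $n_h=|A\cap(G_h\cup G_h')|$, and let $E_h$ be the event that both sets are met. By C2, $En_h^3$ is bounded. Disjointness gives $H\le n/(2\eta)$. By Hölder's inequality,

$$
\sum_hE(n_h^21_{E_h})\le\Big(\sum_hEn_h^3\Big)^{2/3}\Big\{\sum_h\mathrm{pr}(E_h)\Big\}^{1/3}=o(n).
$$

The left side bounds both $\sum_h\pi(G_h,G_h')$ and the expected number of units in question. ∎

**Lemma S2.** *Assume C1–C2. Along a subsequence, let the sets $G_h,G_h'$ be pairwise disjoint with bounded masses, and suppose that for some $\beta>0$,*

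$$
\sum_h\{\pi(G_h)\pi(G_h')-\pi(G_h,G_h')\}\ge\beta n.
$$

*Let $B\subset A$ be a function of $A$. Suppose that, with probability at least $1/2$, $B$ meets at most one set of every pair. Then no estimator based on $(B,z_B)$ converges to $V(z)$ for all sequences with $|z_j|\le1$.*

*Proof.* Take independent random signs $e_h$. Let $z^\pm$ equal $e_h$ on $G_h$, $\pm e_h$ on $G_h'$, and zero elsewhere. Then $V(z^\pm)=e^{\mathrm T}C^\pm e/n$ for positive semidefinite matrices $C^\pm$. By (S.1), these matrices have bounded spectral norm and trace $O(n)$. Thus $V(z^\pm)$ has variance $O(1/n)$ about $v^\pm=\operatorname{tr}C^\pm/n$, and

$$
v^--v^+=\frac4n\sum_h\{\pi(G_h)\pi(G_h')-\pi(G_h,G_h')\}\ge4\beta. \tag{S.2}
$$

Condition on a sample for which $B$ meets at most one set of every pair. Reversing $e_h$ whenever $B$ meets $G_h'$ shows that $z_B^+$ and $z_B^-$ have the same distribution. An estimator cannot be within $\beta$ of both $v^+$ and $v^-$. Hence the probabilities of missing these two targets by more than $\beta$ sum to at least $1/2$. Convergence for all sequences would be uniform in $z$, and would make both probabilities tend to zero. ∎

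The next lemma replaces fourth-order conditions. It adapts the link between normal random projections and concentration of the norm (Diaconis and Freedman 1984; Dümbgen and Del Conte-Zerial 2013).

**Lemma S3.** *Assume C1–C3. If $\Gamma$ is a sequence of local positive semidefinite matrices, then $n^{-1}\sum_{i,j\in A}\Gamma_{ij}$ differs from its expectation by $o_p(1)$.*

*Proof.* Let $C$ be the locality constant, and put

$$
R=n^{-1}\sum_{i,j}(I_i-\pi_i)(I_j-\pi_j)\Gamma_{ij}.
$$

The statistic equals $R+2n^{-1/2}T(\Gamma1)$ plus a constant. The vector $\Gamma1$ is bounded, so the second term tends to zero in $L^2$. It remains to treat $R$.

Take a Gaussian population $\zeta\sim N(0,\Gamma)$, independent of $A$. Given $A$, $T(\zeta)$ is $N(0,R)$. Therefore

$$
Ee^{\mathrm iT(\zeta)}=Ee^{-R/2},\qquad EV(\zeta)=ER\le(1+L)C. \tag{S.3}
$$

Let $\zeta^M$ be $\zeta$ clipped to $[-M,M]$. By (S.1),

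$$
EV(\zeta-\zeta^M)\le3(1+L)C^2/M^2.
$$

Apply C3 to $\zeta^M$, conditionally on $\zeta$, and then let $M\to\infty$. Since $V^{1/2}$ is a seminorm, we obtain

$$
Ee^{\mathrm iT(\zeta)}-Ee^{-V(\zeta)/2}\to0. \tag{S.4}
$$

Write $V(\zeta)=\gamma^{\mathrm T}\Lambda\gamma$, with $\gamma$ standard normal and $\Lambda\succeq0$. By (S.1) and the operator bound for $\Gamma$, the spectral norm of $\Lambda$ is at most $(1+L)C/n$. Its trace is $ER$. Thus $\operatorname{var}V(\zeta)=2\operatorname{tr}\Lambda^2\to0$.

Now (S.3)–(S.4) give $Ee^{-R/2}-e^{-ER/2}\to0$. With $X=(R-ER)/2$, it follows that $E(e^{-X}-1+X)\to0$. The integrand is nonnegative and is bounded away from zero outside any neighborhood of the origin. Hence $X\to0$ in probability. ∎

**Lemma S4.** *Let $J_l\subset U$, $l\in U$, satisfy $\pi(J_l)\le\kappa$, with $j\in J_l$ if and only if $l\in J_j$. Let $\pi(\mathcal E)\ge\beta n$. Suppose that, for each $l\in\mathcal E$, $J_l$ contains disjoint sets $G_l,G_l'$ of masses at least $\eta$. Then there are at least $\beta\eta n/(2\kappa^2)$ pairs of sets, all pairwise disjoint and of masses at least $\eta/2$, with each pair contained in some $(G_l,G_l')$.*

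*Proof.* Construct the pairs successively, and let $F$ be the union of the sets already chosen. If some $l\in\mathcal E$ has $\pi(J_l\cap F)\le\eta/2$, add $(G_l\setminus F,G_l'\setminus F)$. When the procedure stops with $H$ pairs,

$$
\frac{\beta\eta n}{2}\le\sum_l\pi_l\,\pi(J_l\cap F)=\sum_{j\in F}\pi_j\,\pi(J_j)\le\kappa\pi(F)\le\kappa^2H.\qquad∎
$$

The last lemma reweights the observable pairs in a set of bounded mass so that they represent all its pairs. Its use of compactness is in the spirit of Lovász and Szegedy (2007). For a finite set $J$, let $\mathcal K$ be the convex hull of the matrices $(u_iv_j)$ with $u,v\in[-1,1]^J$.

**Lemma S5.** *Fix $\kappa,L,\tau>0$ and positive numbers $\delta_1,\delta_2,\ldots$. There is an integer $m$ with the following property. Let $J$ be any finite set with weights $\pi_j>0$ of total at most $\kappa$, and let $0\le\rho_{ij}\le L$. Suppose that, for each $k\le m$, all disjoint $G,G'\subset J$ of masses at least $1/k$ satisfy $\pi(G,G')\ge\delta_k$. Then some $Q\in m\mathcal K$ satisfies*

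$$
\Big|\sum_{i\ne j}\pi_i\pi_j(1-\rho_{ij}Q_{ij})u_iv_j\Big|\le\tau\quad\text{for all }u,v\in[-1,1]^J. \tag{S.5}
$$

*Proof.* Suppose that there is a counterexample for every $m$. The set $\mathcal K$ is compact, convex and symmetric. By the minimax theorem, the $m$th counterexample has a matrix $\Gamma\in\mathcal K$ with

$$
\sum_{i\ne j}\pi_i\pi_j(1-\rho_{ij}Q_{ij})\Gamma_{ij}>\tau\quad\text{for all }Q\in m\mathcal K.
$$

Taking $Q=0$ and then $Q=m\Gamma$ gives

$$
\sum_{i\ne j}\pi_i\pi_j\Gamma_{ij}>\tau,\qquad \sum_{i\ne j}\pi_i\pi_j\rho_{ij}\Gamma_{ij}^2\le\kappa^2/m. \tag{S.6}
$$

Averaging over random partitions of $J$ shows that some partition $J=X\cup X'$ has $\sum_{X\times X'}\pi_i\pi_j\Gamma_{ij}>\tau/4$.

Since $\Gamma\in\mathcal K$, we can write $\Gamma_{ij}=\langle\phi_i,\phi_j'\rangle$ with vectors in the unit ball of $\ell^2$. Choose coordinates in which $\sum_{i\in X}\pi_i\phi_i\otimes\phi_i$ is diagonal with decreasing entries. Its $k$th entry is at most $\kappa/k$. Let $P_k$ project onto the first $k$ coordinates, and put $\Gamma^{(k)}_{ij}=\langle P_k\phi_i,P_k\phi_j'\rangle$. Then

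$$
\sum_{X\times X'}\pi_i\pi_j(\Gamma_{ij}-\Gamma_{ij}^{(k)})^2\le\kappa^2/k. \tag{S.7}
$$

The unit ball is compact and metrizable under coordinatewise convergence. Along a subsequence of $m$, the measures $\sum_{i\in X}\pi_i\delta_{\phi_i}$ and $\sum_{j\in X'}\pi_j\delta_{\phi_j'}$ therefore converge weakly to measures $\lambda$ and $\lambda'$. By (S.7) and the Cauchy–Schwarz inequality,

$$
\iint\langle P_kx,P_kx'\rangle\,d\lambda(x)\,d\lambda'(x')\ge\tau/4-\kappa^2/\sqrt k.
$$

Letting $k\to\infty$ gives $\iint\langle x,x'\rangle\,d\lambda\,d\lambda'\ge\tau/4$.

The norm topology on the ball is separable and has the same Borel sets. Hence there are points $x_0$ and $x_0'$ in the norm supports of $\lambda$ and $\lambda'$ with $\langle x_0,x_0'\rangle=4r>0$. Choose $k_0$ so that the open norm balls of radius $r$ about these points have respective measures greater than $1/k_0$.

For $k$ large enough that $\langle P_kx_0,P_kx_0'\rangle\ge3r$, define

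$$
G=\{i\in X:\|P_k(\phi_i-x_0)\|<r\},\qquad G'=\{j\in X':\|P_k(\phi_j'-x_0')\|<r\}.
$$

These sets are disjoint. The regions defining them are open under coordinatewise convergence and contain the two norm balls. By the portmanteau theorem, both masses exceed $1/k_0$ for large $m$. Note that $k_0$ does not depend on $k$.

On $G\times G'$, we have $\Gamma^{(k)}_{ij}\ge r$. So (S.6)–(S.7) imply

$$
r^2\pi(G,G')\le2\kappa^2/m+2L\kappa^2/k.
$$

Taking first $k$ and then $m\ge k_0$ large gives $\pi(G,G')<\delta_{k_0}$, a contradiction. ∎

## S3. PROOF OF THEOREM 1

**Each of (b) and (c) implies (a).** Suppose that there are hidden strata, chosen as in Lemma S1. The inequality assumed in Lemma S2 holds with $\beta=\eta^3/2$ for large $N$ in the subsequence.

For a quadratic estimator with coefficients bounded by $C$, average its expectation over the random signs in $z^+$ and in $z^-$. The two averages differ by at most $4Cn^{-1}\sum_h\pi(G_h,G_h')=o(1)$. Together with (S.2), this contradicts (b) for small $\varepsilon$.

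Next, obtain $B$ from $A$ by deleting all units in pairs that are met on both sides. Lemma S1 gives $|A\setminus B|=o_p(n)$, so Lemma S2 contradicts (c).

**(a) implies (b).** Fix $\varepsilon>0$ and let $|z_j|\le1$. We construct the coefficients in four steps.

*Step 1: factorization.* Put $p(t)=1-(1-t^2/L^2)^s$, with the integer $s$ so large that $|t-tp(t)|\le\varepsilon$ on $[-L,L]$. Since $p(0)=0$, the operator $a=p(g)$ is given by a symmetric local matrix. Let $C_0$ be a locality constant for both $a$ and $g$. By the spectral theorem,

$$
\Big|\langle z,gz\rangle_\pi-\sum_l\pi_l\sum_{i,j}\pi_i\pi_j\,a_{li}g_{lj}z_iz_j\Big|\le\varepsilon n. \tag{S.8}
$$

Put $\tau=\varepsilon/C_0^2$ and

$$
J_l=\{j:|a_{lj}|+|g_{lj}|>\tau\}.
$$

These sets have the symmetry required in Lemma S4, and $\pi(J_l)\le\kappa=2C_0/\tau$.

*Step 2: most of the sets $J_l$ satisfy Lemma S5.* Let $\mathcal E_k(\delta)$ consist of those $l$ for which $J_l$ contains disjoint sets $G,G'$ of masses at least $1/k$ with $\pi(G,G')<\delta$. We claim that, for each $k$,

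$$
\lim_{\delta\downarrow0}\limsup_N n^{-1}\pi\{\mathcal E_k(\delta)\}=0.
$$

Otherwise, $\pi\{\mathcal E_k(\delta^{(N)})\}\ge\beta n$ along a subsequence, for some $\beta>0$ and $\delta^{(N)}\to0$. Lemma S4 then gives disjoint pairs of sets with masses at least $1/(2k)$. Their number is between a fixed positive multiple of $n$ and $kn$. Each pair is met on both sides with probability less than $\delta^{(N)}$. These are hidden strata, contrary to (a).

Choose $\delta_k>0$ so that the upper limit is less than $\tau2^{-k}$. Let $m$ be given by Lemma S5, and put $\mathcal E=\bigcup_{k\le m}\mathcal E_k(\delta_k)$. Then $\pi(\mathcal E)\le\tau n$ for large $N$.

*Step 3: the coefficients.* For $l\notin\mathcal E$, define $Q^l$ on $J_l\times J_l$ by Lemma S5. For $l\in\mathcal E$, set $Q^l=0$ there. In both cases, set $Q^l_{ij}=1$ outside $J_l\times J_l$. Define

$$
K_{ij}=\sum_l\pi_l\,a_{li}g_{lj}Q^l_{ij}\quad(i\ne j),\qquad K_{jj}=1-\pi_j+\pi_j(a*g)_{jj},
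$$

and $\hat V_K=n^{-1}\sum_{i,j\in A}K_{ij}z_iz_j$. The matrix $K$ is local and depends only on the design.

*Step 4: the bias.* The diagonal part of $\hat V_K$ is unbiased for $n^{-1}$ times the first sum in (S.1) plus the terms with $i=j$ in (S.8). The bias of the off-diagonal part for the remaining terms of (S.8) is $n^{-1}\sum_l\pi_l(b_l+b_l')$, where

$$
b_l=\sum_{\substack{i,j\in J_l\\ i\ne j}}\pi_i\pi_j(\rho_{ij}Q_{ij}^l-1)a_{li}g_{lj}z_iz_j,\qquad
b_l'=\sum_{(i,j)\notin J_l\times J_l}\pi_i\pi_j\,g_{ij}a_{li}g_{lj}z_iz_j.
$$

For $l\notin\mathcal E$, (S.5) gives $|b_l|\le\tau C_0^2$. For $l\in\mathcal E$, locality gives $|b_l|\le C_0^2$. In every term of $b_l'$, either $|a_{li}|\le\tau$ or $|g_{lj}|\le\tau$. Summing first over the corresponding index gives $|b_l'|\le2\tau C_0^2$. Therefore, for large $N$,

$$
\sup_{|z_j|\le1}|E\hat V_K-V(z)|\le\varepsilon+4\tau C_0^2=5\varepsilon.
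$$

This proves (b).

**Under C3, (a) implies (c).** We first show that $\hat V_K$ concentrates. Each $Q^l$ is a nonnegative combination of products $u_iv_j$ with $|u_i|,|v_j|\le1$, and the coefficients sum to at most $m+2$. For each product, put $x_i=a_{li}u_iz_i$ and $x_j'=g_{lj}v_jz_j$. Then

$$
\tfrac12(xx'^{\mathrm T}+x'x^{\mathrm T})=\tfrac14\{(x+x')(x+x')^{\mathrm T}-(x-x')(x-x')^{\mathrm T}\}.
$$

Sum over the products and over $l$, with weights $\pi_l$. This gives two positive semidefinite matrices, each dominated entrywise by $(m+2)(|a|+|g|)*(|a|+|g|)$. Up to a bounded diagonal matrix, their difference is the symmetrization of $(K_{ij}z_iz_j)$. A bounded diagonal matrix is itself a difference of local positive semidefinite matrices. Lemma S3 therefore gives $\hat V_K-E\hat V_K=o_p(1)$.

Next, put $d_i=\sum_{j\in A}(|K_{ij}|+|K_{ji}|)$. Locality and the bounds on $\pi_{ij}$ and $\pi_{ijk}$ in C2 give $E\sum_{i\in A}d_i^2=O(n)$. Computing $\hat V_K$ from $B$ instead of $A$ changes it by at most

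$$
n^{-1}|A\setminus B|^{1/2}\Big(\sum_{i\in A}d_i^2\Big)^{1/2}=o_p(1).
$$

Thus, for each $k$, there is an estimator $\hat V_k$, computed from $B$, with $\mathrm{pr}(|\hat V_k-V|>2^{1-k})\to0$. Let $[t]_b$ denote $t$ clipped to $[-b,b]$, and define

$$
\hat V=\hat V_1+\sum_{k\ge1}[\hat V_{k+1}-\hat V_k]_{2^{2-k}}.
$$

Fix $k_0$. With probability tending to one, no term with $k<k_0$ is clipped and $|\hat V_{k_0}-V|\le2^{1-k_0}$. On that event, $|\hat V-V|\le2^{1-k_0}+2^{3-k_0}$. Since $k_0$ is arbitrary, (c) follows.

**Under C3, (c) and (d) are equivalent.** The variances are bounded by (1). Given (c), use the distribution $N\{0,\max(\hat V,0)\}$. Given (d), let $\hat\varphi$ be the estimated characteristic function and use $-2\log|\hat\varphi(1)|$. ∎

## S4. PROOF OF THEOREM 2

Write $P$ for the super-population law, $P_Nf=N^{-1}\sum_Uf(y_j)$ and $\hat Pf=N^{-1}\sum_Aw_jf(y_j)$. Put

$$
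T^*(f)=\sqrt nN^{-1}\sum_{j\in A}(w_j^*-w_j)f(y_j).
$$

Fix a realization of the records for which the strong law holds for the countably many functions used below.

**The weights.** Let $\Omega$ be the covariance matrix of $\{T(1_c)\}_c$. With probability at least $1-2k^2\varepsilon_N$, we have $\|\tilde\Omega-\Omega\|_F\le k\varepsilon_N$. By (1),

$$
\Omega\preceq D\operatorname{diag}(P_N1_c),\qquad \sum_cE(\hat p_c-P_N1_c)^2\le D/n.
$$

So $\Omega$ satisfies the constraint in Step 2 with probability tending to one. Projection onto a closed convex set is a contraction. Hence, with probability tending to one,

$$
\|\hat\Omega-\Omega\|_F\le k\varepsilon_N. \tag{S.9}
$$

Call a cell large if $\hat p_c\ge n^{-1/4}$. The sum of $E_*\{\xi_c^2/(n\hat p_c^2)\}$ over large cells is at most $2Dkn^{-3/4}\to0$. Thus $\max_j|r_j^*-1|=o_p(1)$, and truncation at zero is inactive with probability tending to one. On that event,

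$$
T^*(f)=\sum_{c\text{ large}}\xi_c\bar f_c,\qquad \bar f_c=\hat P(f1_c)/\hat p_c.
$$

The right side is conditionally Gaussian. By Step 2 and Jensen's inequality, its variance $V^*(f)$ satisfies

$$
V^*(f)\le2D\,\hat Pf^2. \tag{S.10}
$$

Suppose that $f$ is a step function on a fixed partition in the sequence. For large $N$, it is constant on the current cells. By (S.9), its quadratic forms in $\hat\Omega$ and $\Omega$ differ by $O_p(k^2\varepsilon_N)$. Its restriction to the remaining cells, which are not large, has squared $\hat\Omega$-seminorm $O(kn^{-1/4})$. Hence $V^*(f)-V(f)=o_p(1)$.

Such step functions are dense in $L^2(P)$. By (1), (S.10) and $E\hat Pf^2=P_Nf^2$, the conclusion extends to each fixed $f\in L^2(P)$. Condition C3 extends to $f$ by the same approximation. Now use polarization and the Cramér–Wold device. Along any subsequence on which $\Sigma_N\to\Sigma$, both $T(\psi)$ and, conditionally in probability, $T^*(\psi)$ converge to $N(0,\Sigma)$.

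**The statistics.** Concavity and the strong law give $\theta_N\to\theta_0$. By C4, $P_N\|S(\theta_N;\cdot)-S(\theta_0;\cdot)\|^2\to0$. Since $P_NS(\theta_N;\cdot)=0$, (1) and (S.10) give

$$
\sqrt n\,\nabla l_w(\theta_N)=T\{S(\theta_0;\cdot)\}+o_p(1),
$$

$$
\sqrt n\,\{\nabla l_{w^*}(\theta_N)-\nabla l_w(\theta_N)\}=T^*\{S(\theta_0;\cdot)\}+o_p(1).
$$

By (1), $-\nabla^2l_w(\theta_0)\to\mathcal I$ in probability. Let $\omega_\delta(y)$ be the oscillation of the Hessian on the ball of radius $\delta$ about $\theta_0$. Then $E\hat P\omega_\delta\to P\omega_\delta$, and this limit tends to zero with $\delta$. The convergence of the Hessian is therefore uniform on shrinking neighborhoods. The same holds for $l_{w^*}$, because $\max_j|r_j^*-1|=o_p(1)$.

For $v=w$ or $v=w^*$, we thus have, uniformly for $s$ in compact sets,

$$
n\{l_v(\theta_N+s/\sqrt n)-l_v(\theta_N)\}=s^{\mathrm T}\sqrt n\,\nabla l_v(\theta_N)-\tfrac12s^{\mathrm T}\mathcal Is+o_p(1).
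$$

The corresponding expansion holds for the gradient. Both criteria are concave, since the weights are nonnegative. Their free and restricted maximizers are therefore within $o_p(1)$ of those of the quadratic. Maximizing the quadratic gives

$$
W=\{T(\psi)+d_N\}^{\mathrm T}\mathcal I_{22\cdot1}\{T(\psi)+d_N\}+o_p(1),
$$

$$
W^*=T^*(\psi)^{\mathrm T}\mathcal I_{22\cdot1}T^*(\psi)+o_p(1),
$$

together with $X^2=W+o_p(1)$ and $X^{2*}=W^*+o_p(1)$.

Every subsequence has a further subsequence on which $d_N$ converges and $\Sigma_N\to\Sigma\ne0$. Both limiting quadratic forms have continuous distributions, and the central one has a unique $(1-\alpha)$ quantile. The bootstrap quantiles converge to it in probability. Both assertions follow. ∎

## S5. PROOF OF THEOREM 3

We use three known facts about a strongly Rayleigh design of fixed size $n$.

1. It is negatively associated, and remains so after conditioning on the inclusion of a unit (Borcea, Brändén and Liggett 2009). In particular, $\pi_{ij}\le\pi_i\pi_j$ and $\pi_{ijk}\le\pi_{ij}\pi_{ik}/\pi_i$.
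2. Its generating polynomial $F$ and all its nonzero partial derivatives are log-concave on the positive orthant (see Brändén and Huh 2020).
3. For such a polynomial, consider the chain that deletes a uniformly chosen sampled unit and completes the sample according to the design. Its spectral gap is at least $1/n$ (Anari et al. 2019).

The Dirichlet form of this chain is the expected conditional variance given the retained units. Fact 3 therefore implies, for any function $f$ on subsets of $U$,

$$
\operatorname{var}f(A)\le E\sum_{i\in A}\{f(A)-f(A\setminus\{i\})\}^2. \tag{S.11}
$$

**Conditions C2–C3.** Fixed sample size and Fact 1 give

$$
0\le\rho_{ij}\le1,\qquad \sum_{j\in U}\pi_j(1-\rho_{ij})=1, \tag{S.12}
$$

and C2 holds with $L=1$.

A central limit theorem for strongly Rayleigh designs is given by Sinai et al. (2026). We include a short verification of the form needed here. Adding a constant to $z$ does not change $T$, so assume $1\le z_j\le b$. The function $\Phi_N(s)=Ee^{sT(z)}$ is a nonvanishing multiple of $F(e^{sz_1/\sqrt n},\ldots,e^{sz_N/\sqrt n})$. It has no zero for $|\operatorname{Im}s|<\sqrt n/b$, by the strongly Rayleigh property, conjugate symmetry and positivity on the real line.

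Negative association gives $|\Phi_N(s)|\le\exp(b^2|s|^2)$ for $|s|\le\sqrt n/b$. By Montel's and Hurwitz's theorems, every subsequence has a locally uniform limit that is entire, has no zeros and has order at most two. By Hadamard's factorization theorem, this limit is the exponential of a polynomial of degree at most two. The derivatives at zero converge, so C3 follows.

**Constructing the pairs.** Suppose that $\mu_N(\delta^{(N)})\ge\beta>0$ along a subsequence, with $\delta^{(N)}\to0$. Fact 2, applied to the Hessian of $\log F$ at $(1,\ldots,1)$, shows that $(1-\rho_{ij})$ is positive semidefinite. Its diagonal entries are one, so $\rho_{ij}^{1/2}$ satisfies the triangle inequality.

Let $J_l=\{j:\rho_{lj}\le\delta^{(N)}\}$. By (S.12), $\pi(J_l)\le2$ for large $N$. Within $J_l$, all $\rho_{ij}$ are at most $4\delta^{(N)}$.

The set of $l$ with $\pi(J_l\setminus\{l\})\ge\beta/2$ has mass at least $\beta n/4$. For each such $l$, split $J_l$ into two sets whose sizes differ by at most one. By C1, both have mass at least $c_1\beta/(6c_2)$. Lemma S4 now gives at least $\eta n$ disjoint pairs, for some $\eta>0$, with masses in $[\eta,2]$ and

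$$
\pi(G_h,G_h')\le4\delta^{(N)}. \tag{S.13}
$$

**Part (i).** If (2) fails, the construction applies and (S.13) gives hidden strata. If (2) holds, Example 1 excludes them. Apply Theorem 1.

**Part (ii), necessity.** If (4) fails, use the construction with $\delta^{(N)}=M/n$. Keep only $\lfloor\eta'n\rfloor$ pairs, where $\eta'=\min\{\eta,1/(8M)\}$. By (S.13), the probability that some retained pair is met on both sides is at most $1/2$. Lemma S2 with $B=A$ rules out a consistent variance estimator. By the last paragraph of Section S3, it also rules out a consistent estimator of the distribution.

**Part (ii), sufficiency.** Under (4), a sequence $M_N$ as in the theorem exists by a diagonal argument. Given the sample, $T^*$ in (3) is normal with mean zero and variance

$$
\hat V=n^{-1}\sum_{\substack{i<j\\ i,j\in A}}Q_{ij}(z_i-z_j)^2.
$$

The Sen–Yates–Grundy identity gives $V(z)=n^{-1}\sum_{i<j}(\pi_i\pi_j-\pi_{ij})(z_i-z_j)^2$. For $|z_j|\le1$, it follows that

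$$
|E\hat V-V(z)|\le2\mu_N(M_N/n)\to0.
$$

Also, $Q_{ij}\le n/M_N$, and (S.12) gives $\sum_{j\ne i}\pi_{ij}Q_{ij}\le\pi_i$. By (S.11) and Fact 1,

$$
\operatorname{var}\hat V\le\frac{16}{n^2}\sum_i\Big\{\sum_{j\ne i}\pi_{ij}Q_{ij}^2+\frac1{\pi_i}\Big(\sum_{j\ne i}\pi_{ij}Q_{ij}\Big)^2\Big\}\le\frac{16}{M_N}+\frac{16}{n}.
$$

Thus $\hat V$ is consistent, and C3 completes the proof. ∎

## S6. VERIFICATION OF EXAMPLE 3

Here $\pi_j=2/M$. Within a stratum, $\rho_{ij}=M(2|O_M|)^{-1}1(j-i\in O_M)$, which is bounded. Different strata are independent, and each contributes two units. Conditions C1–C2 follow directly, and C3 follows from the Lindeberg theorem.

Suppose that there are hidden strata. By Lemma S1, along a subsequence we can select a pair $G,G'$ with masses in $[\eta,\eta+1]$ and $\pi(G,G')\to0$. Denote the actual strata by $U_h$. Independence gives

$$
\sum_h\pi(G\cap U_h)\,\pi(G'\cap U_h)\ge\pi(G)\pi(G')-\pi(G,G')\ge\eta^2-o(1).
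$$

The left side is at most $2(\eta+1)\max_h\min\{\pi(G\cap U_h),\pi(G'\cap U_h)\}$. Hence some stratum contains parts of both sets with masses bounded away from zero.

View the indicators of these parts as step functions on the circle, and pass to weak-* limits $f,f'\ge0$. Both limits have positive integrals. The kernels $1(j-i\in O_M)$ converge in $L^1$ to $1_O(x'-x)$. Since $\pi(G,G')\to0$, we obtain

$$
\int_O\chi(t)\,dt=0,\qquad \chi(t)=\int f(x)f'(x+t)\,dx.
$$

The function $\chi$ is continuous and nonnegative. It therefore vanishes on the open dense set $O$, and hence everywhere. This contradicts $\int\chi=\int f\int f'>0$. ∎
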